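# Learning Sparse Distributions using Branching Hard Thresholding: The Optimal Error Floor and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) can be used to minimize a convex functional over distributions on $\{0,\dots,m-1\}^n$ that involve only $k$ coordinates. For an $\alpha$-strongly convex, $\beta$-smooth objective, the known guarantee requires $\beta<2\alpha$, a warm start and an approximate projection oracle. It leaves an error of at least $(\beta-\alpha)/4$. We give a branching variant that needs none of the three requirements, returns a $k$-sparse distribution, and lowers the error floor to $(\beta-\alpha)/(2(m-1)m^{k-1})$. Its number of gradient evaluations does not depend on $n$. No algorithm with this property has a smaller floor, up to a factor $1-O(m^{-k/2})$. We also determine the cost of approaching the floor, up to a constant in the exponent.

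## 1 Introduction

A discrete distribution in many variables is easier to store and interpret when only a few of the variables can be nonzero. Koyejo et al. [1] formalized this notion of sparsity. Zhang, Khanna, Kyrillidis and Koyejo [2] proposed IHT for minimizing a convex functional under it. Their main result [2, Theorem 4] gives linear convergence to within a constant $c$ of the optimal value, provided the condition number $\kappa=\beta/\alpha$ is below $2$. The iteration count is independent of the dimension, but the floor $c$ does not shrink with more iterations.

The strongest guarantees for related problems remove the floor by enlarging the support. For vectors, sparsity $O(\kappa^2k)$ suffices for IHT [3, 4], and $O(\kappa k)$ suffices after adaptive regularization [5]. Under a small-set expansion hypothesis, no smaller power of $\kappa$ is possible in polynomial time [6]. With additional support-preserving constraints, de Vazelhes et al. [7] obtain a factor $1+2\rho$ in the objective at sparsity $O(\kappa^2k/\rho^2)$. These guarantees do not give a $k$-sparse output. One can keep the sparsity by enumerating supports, or by enumerating short averages of point masses as in Barman [8], but the cost then grows with $n$.

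We keep the sparsity at $k$ and ask how small the error can be when the number of gradient evaluations is independent of $n$. Our contributions are as follows.

- We give a deterministic algorithm with error $c_0+\epsilon$, where $c_0=(\beta-\alpha)/(2(m-1)m^{k-1})$. It applies for all $0\le\alpha\le\beta$. Whenever the theorem of [2] applies, $c_0\le 4c/m^k$.
- The algorithm uses $((2+L/\beta)J)^{O(\min\{k,J\})}$ evaluations, where $J=\max\{1,(\beta-\alpha)/\epsilon\}$ and $L$ bounds the gradient.
- We show that $c_0$ is the optimal floor, including its leading constant as $m^k\to\infty$. A constant factor below $c_0$, order $\binom nk$ evaluations are necessary.
- We prove a matching lower bound on the number of evaluations above the floor. In particular, the exponential dependence on $\min\{k,J\}$ cannot be avoided.

Several ingredients are classical. Branching on large gradient entries appears in multipath matching pursuit [9]. Combining guesses with a dimension-free bound on greedy steps goes back at least to core-set clustering [10]. Our depth bound uses the Frank–Wolfe recursion [11, 12], and the lower bounds hide bumps in the manner of Nemirovski and Yudin [13]. The part specific to sparse distributions is our treatment of the probability mass that the gradient does not locate. This mass determines the floor.

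## 2 Problem statement

**Preliminaries.** Let $m\ge2$, $1\le k<n$ and $\mathcal X=\{0,\dots,m-1\}^n$. We call the elements of $\mathcal X$ atoms. Let $\mathcal P\subset\mathbb R^{\mathcal X}$ be the set of distributions on $\mathcal X$. Norms and inner products are Euclidean, so $\mathcal P$ has diameter $\sqrt2$. We write $\mathbf 1_Y$ for the indicator of $Y\subseteq\mathcal X$, $\mathbf 1_x$ for the point mass at $x$, and $p(Y)=\sum_{x\in Y}p(x)$. For $S\subseteq[n]$, let
$$\mathcal X_S=\{x\in\mathcal X:\operatorname{supp}(x)\subseteq S\},\qquad \mathcal P_S=\{p\in\mathcal P:p(\mathcal X_S)=1\}.$$

**Definition 1 (Distribution sparsity [1, 2]).** The set of $k$-sparse distributions is $\mathcal D_k=\bigcup_{|S|=k}\mathcal P_S$.

**Problem setting.** Let $F$ be continuously differentiable near $\mathcal P$, with gradient (variational derivative) $\nabla F[p]\in\mathbb R^{\mathcal X}$. We want to approximate
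$$F^\star=F[p^\star]=\min_{p\in\mathcal D_k}F[p].$$
The *error* of $p\in\mathcal D_k$ is $F[p]-F^\star$. We use the two assumptions of [2], and also allow $\alpha=0$.

**Assumption 1 (Strong convexity/smoothness).** There are $0\le\alpha\le\beta$, with $\beta>0$, such that for all $p,q\in\mathcal P$,
$$\tfrac\alpha2\|p-q\|^2\le F[p]-F[q]-\langle\nabla F[q],p-q\rangle\le\tfrac\beta2\|p-q\|^2 .$$

**Assumption 2 (Lipschitz condition).** $\|\nabla F[p]\|\le L$ for all $p\in\mathcal D_k$.

Our algorithm needs Assumption 2 at only one point. Our hard instances satisfy it on all of $\mathcal P$. Throughout, we write
$$\Delta=\beta-\alpha,\qquad K=m^k,\qquad K'=(m-1)m^{k-1},\qquad c_0=\frac{\Delta}{2K'} .$$
Note that $K'\ge K/2$ and $K'\ge k$.

**Definition 2 (First-order algorithm).** A first-order algorithm knows $n,m,k,\alpha,\beta,L$. It adaptively calls an oracle that returns $(F[p],\nabla F[p])$ at any chosen $p\in\mathcal P$, and it outputs a point of $\mathcal D_k$. It may be randomized and may do arbitrary computation between calls. It *achieves* an error bound if the bound holds with probability at least $1/2$ for every $F$ satisfying Assumptions 1 and 2.

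## 3 Algorithms

### 3.1 The guarantee for Distribution IHT

Distribution IHT [2] starts from $p_0\in\mathcal D_k$ and iterates $p_{t+1}=\widehat\Pi(p_t-\nabla F[p_t]/\beta)$. Here $\widehat\Pi$ is a $\phi$-approximate projection, meaning that $\widehat\Pi(q)\in\mathcal D_k$ and $\|\widehat\Pi(q)-q\|^2\le(1+\phi)\operatorname{dist}(q,\mathcal D_k)^2$.

Theorem 4 of [2] assumes $2-\frac1{1+\phi}<\kappa<2$ and $\|p_0-p^\star\|\le L/(2\alpha)$. It bounds the error by $c+\epsilon$ after $O(\log(1/\epsilon))$ iterations, where
$$c=\frac{\big(\phi/(2\beta)+(1+\phi)\Delta/(2\alpha^2)\big)L^2}{(1+\phi)(2-\kappa)} .$$

**Proposition 1.** *Under these hypotheses, $c\ge\Delta/4$, and the first iterate already satisfies $F[p_1]\le F^\star+c$.*

Thus one step attains the known floor. We next ask what further evaluations can achieve. All proofs are in the appendices.

### 3.2 On the limits of first-order algorithms

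The following bounds hold even when exact projections onto $\mathcal D_k$ are free.

**Theorem 1.** *Let $\alpha<\beta$ and $L\ge3\beta$.*

*(a) Achieving error less than $\Delta/(32K)$ requires at least $\frac12\binom nk-1$ calls.*

*(b) Let $0<\theta<1-4/\sqrt K$. Achieving error less than $(1-4/\sqrt K-\theta)^2c_0$ requires at least $\frac\theta2(n-k+1)-1$ calls.*

*Sketch of proof:* We take a quadratic with many sparse minimizers and lower it near one of them. Each call can test only a few of the possible locations.

Above the floor there is a second obstruction, whose size does not grow with $n$.

**Theorem 2.** *Let $\alpha<\beta$, $L\ge3\beta$ and $J\ge1$. Put $j=\min\{k,\lfloor J\rfloor\}$ and $M=\lfloor J(L/\beta-2)^2\rfloor$. If $n\ge k+jM$, then achieving error less than $\Delta/(32J)$ requires at least $\frac12(M/4)^{j/2}-1$ calls.*

### 3.3 A branching approximation

The algorithm grows partial supports $A\subseteq[n]$. Mass that has not been assigned to $\mathcal X_A$ is spread uniformly over all other atoms. We threshold the gradient at a level $\tau$ and branch on the few atoms that survive.

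Fix $0<\tau\le\beta/2$. With $\kappa=\infty$ when $\alpha=0$, set
$$B=\Big\lfloor\frac{(L+\sqrt2\beta)^2}{\tau^2}\Big\rfloor,\qquad d=\min\Big\{k,\Big\lfloor\frac{32\beta}{\tau}\Big\rfloor+2\Big\},\qquad T=\Big\lceil\min\Big\{\frac{128\beta^2}{\tau^2},\,2\kappa\ln\frac{128\beta^2}{\tau^2}\Big\}\Big\rceil .$$

**The convex problem at a node.** For $|A|<k$, let $u_A$ be the uniform distribution on $\mathcal X\setminus\mathcal X_A$, and let $t_A[p]=p(\mathcal X\setminus\mathcal X_A)$. Put
$$K_A=m^k-m^{|A|}\ge K',\qquad N_A=m^n-m^{|A|},\qquad \sigma_A=\frac1{K_A}-\frac1{N_A}\in\Big(0,\frac1{K'}\Big].$$
We minimize $\Phi_A$ over $\mathcal Q_A$, where
$$\mathcal Q_A=\{p\in\mathcal P:p\text{ is constant on }\mathcal X\setminus\mathcal X_A\},\qquad \Phi_A[p]=F[p]+\tfrac\alpha2\sigma_A\,t_A[p]^2 .$$
The added term is the price that strong convexity charges for later concentrating the spread mass on a support of size $k$. For $|A|=k$, put $\mathcal Q_A=\mathcal P_A$ and $\Phi_A=F$.

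**Thresholding.** Let $|A|<k$, and let $z_A\in\mathcal Q_A$ be the computed approximate minimizer. The centered gradient and its *heavy* atoms are
$$g_A=\nabla F[z_A]-\langle\nabla F[z_A],u_A\rangle\mathbf 1_{\mathcal X},\qquad H_A=\{x\notin\mathcal X_A:|g_A(x)|>\tau\}.$$

**Completion.** For a $k$-set $S\supset A$, let $w_{A,S}$ be the uniform distribution on $\mathcal X_S\setminus(\mathcal X_A\cup H_A)$, provided this set is nonempty. Define
$$p_{A,S}=z_A+t_A[z_A]\,(w_{A,S}-u_A)\in\mathcal P_S .$$
The algorithm selects one $k$-set $S_A\supset A$ as follows.

- If $n-k\ge|H_A|$, discard one coordinate of $\operatorname{supp}(x)\setminus A$ for each $x\in H_A$. Extend $A$ to a $k$-set using the remaining coordinates. Then $\mathcal X_{S_A}$ contains no heavy atom.
- Otherwise, inspect any $B^d+1$ distinct $k$-sets $S\supset A$, or all of them if there are fewer. Select one that minimizes $|H_A\cap\mathcal X_S|$.

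> **Algorithm 1: Branching Hard Thresholding**
>
> Start from the root $A=\emptyset$, at depth $0$. At each node $A$:
>
> 1. Run $T$ steps of projected gradient descent on $\Phi_A$ over $\mathcal Q_A$, with step size $1/(2\beta)$ and any starting point in $\mathcal Q_A$. Call the result $z_A$.
> 2. If $|A|=k$, record $z_A$. Otherwise record $p_{A,S_A}$, if it is defined.
> 3. If $|A|<k$ and the depth is less than $d$, create as children all sets $A\cup\operatorname{supp}(x)$ of size at most $k$ and all sets $A\cup\operatorname{supp}(x)\cup\operatorname{supp}(y)$ of size exactly $k$, where $x,y\in H_A$.
> 4. (Optional IHT step.) Record a projection of $z_A-\nabla F[z_A]/\beta$ onto $\mathcal D_k$.
>
> Return the recorded distribution with the smallest value of $F$.

**Computational complexity.** Steps 1–3 never project onto $\mathcal D_k$. For $|A|<k$, projecting onto $\mathcal Q_A$ amounts to averaging the entries outside $\mathcal X_A$ and then projecting onto the simplex. This takes time nearly linear in the length $m^n$ of a gradient. Given $H_A$, choosing $S_A$ takes $B^{O(d)}\operatorname{poly}(n)$ operations. The points $z_A$ need not be sparse, but every recorded point lies in $\mathcal D_k$.

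### 3.4 When branching is good

Assumption 1 gives two quadratic models at each node:
$$\ell_A[p]=F[z_A]+\langle\nabla F[z_A],p-z_A\rangle+\tfrac\alpha2\|p-z_A\|^2,\qquad U_A[p]=\ell_A[p]+\tfrac\Delta2\|p-z_A\|^2 .$$
They satisfy $\ell_A\le F\le U_A$ on $\mathcal P$. Fix a $k$-set $S^\star$ with $p^\star\in\mathcal P_{S^\star}$. The search may never find $S^\star$. In that case, some node has a completion that is nearly as good.

**Theorem 3.** *Under Assumptions 1 and 2, either $S^\star$ is a node, or there is a node $A\subsetneq S^\star$ such that, for both $S=S_A$ and $S=S^\star$, the distribution $p_{A,S}$ is defined and*
$$\ell_A[p_{A,S}]\le\min_{\mathcal P_{S^\star}}\ell_A+\tfrac92\tau,\qquad \|p_{A,S}-z_A\|^2\le\max\Big\{\frac1{K'},\frac\tau\beta\Big\}.\tag{1}$$

### 3.5 Convergence analysis

We can now state the main theorem.

**Theorem 4.** *Suppose that $F$ satisfies Assumptions 1 and 2, with any $0\le\alpha\le\beta$.*

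*(a) For every $0<\tau\le\beta/2$, Algorithm 1 makes at most $2B^{d+1}(T+3)$ calls. With or without Step 4, it returns $p\in\mathcal D_k$ with*
$$F[p]\le F^\star+\frac{\beta-\alpha}{2(m-1)m^{k-1}}+5\tau .$$

*(b) Let $\epsilon>0$ and $J=\max\{1,\Delta/\epsilon\}$. With Step 4 and a suitable $\tau$, Algorithm 1 returns $p\in\mathcal D_k$ with $F[p]\le F^\star+c_0+\epsilon$. It uses at most*
$$\big((2+L/\beta)J\big)^{C\min\{k,J\}}$$
*calls, where $C$ is an absolute constant.*

For fixed $k$, the count is polynomial in $1/\epsilon$. For fixed $\epsilon$, it is bounded independently of $n$, $m$ and $k$.

Step 4 serves only to replace $\beta/\epsilon$ by $\Delta/\epsilon$ in the count, which matters when $\kappa$ is close to $1$. Its projection minimizes the known quadratic $U_A$ over $\mathcal D_k$ and needs no oracle calls. The two curvature constants of $U_A$ are equal, so part (a) also solves this subproblem to any additive accuracy.

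Let $Q^\star(\epsilon)$ be the supremum over $n>k$ of the least number of calls needed to achieve error at most $\epsilon$.

**Corollary 1.** *Let $\alpha<\beta$ and $L\ge3\beta$. Then $Q^\star(\epsilon)$ is finite for $\epsilon>c_0$, and infinite for*
$$\epsilon<\max\big\{\Delta/(32K),\ (1-4/\sqrt K)_+^2\,c_0\big\}.$$
*Moreover, there is an absolute constant $C_0$ such that, for $2c_0\le\epsilon\le\Delta/C_0$,*
$$\log Q^\star(\epsilon)=\Theta\Big(\min\Big\{k,\frac\Delta\epsilon\Big\}\log\frac{L\Delta}{\beta\epsilon}\Big),$$
*with absolute implied constants.*

## 4 Conclusion and Future Work

At sparsity exactly $k$, the smallest error attainable with a number of gradients independent of $n$ is $(1-O(m^{-k/2}))c_0$. Branching hard thresholding approaches $c_0$ for every condition number, and its cost is optimal up to a constant in the exponent.

Several questions remain. We have not determined that constant, nor the growth in $n$ for errors between $\Delta/(32K)$ and $c_0$. Our lower bounds concern general objectives, so quadratics may need fewer calls. The KL divergence is not smooth at the boundary of $\mathcal P$ and is not covered. Finally, our results are theoretical, and we have not tested how large the search tree is on real data.

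## A Proof of Proposition 1

Since $0<(1+\phi)(2-\kappa)<1$, we have
$$c\ge\frac{\phi L^2}{2\beta}+\frac{\Delta L^2}{2\alpha^2}.$$
Take two distinct point masses $p,p'\in\mathcal D_k$. Strong convexity gives $2\alpha\le\langle\nabla F[p]-\nabla F[p'],p-p'\rangle\le2\sqrt2L$. Hence $L^2\ge\alpha^2/2$ and $c\ge\Delta/4$.

Let $q=p_0-\nabla F[p_0]/\beta$. The distance from $q$ to $\mathcal D_k$ is at most $\|q-p^\star\|$, and also at most $\|q-p_0\|\le L/\beta$. Therefore $\|p_1-q\|^2\le\|p^\star-q\|^2+\phi L^2/\beta^2$. Using smoothness, this inequality, and then strong convexity,
$$\begin{aligned}F[p_1]&\le F[p_0]+\langle\nabla F[p_0],p^\star-p_0\rangle+\tfrac\beta2\|p^\star-p_0\|^2+\frac{\phi L^2}{2\beta}\\&\le F^\star+\frac{\Delta L^2}{8\alpha^2}+\frac{\phi L^2}{2\beta}\le F^\star+c.\qquad\square\end{aligned}$$

## B Proof of Theorem 1

**Lemma 1.** *Let $F_0,\dots,F_R$ satisfy Assumptions 1 and 2. Let $E_1,\dots,E_R\subseteq\mathcal P$ be sets such that every point lies in at most $b$ of them. Suppose that, for each $i\ge1$, the values and gradients of $F_i$ and $F_0$ agree on $\mathcal P\setminus E_i$, and $\min_{\mathcal D_k}F_i\le\min_{\mathcal D_k}F_0-\gamma$. Then achieving error less than $\gamma$ requires at least $R/(2b)-1$ calls.*

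*Proof.* Consider an algorithm that makes at most $Q$ calls. Fix its randomness and run it on $F_0$. Its queries and its output together meet at most $b(Q+1)$ of the sets $E_i$. For every other $i$, the run on $F_i$ is identical, and its output $p$ satisfies $F_i[p]=F_0[p]\ge\min_{\mathcal D_k}F_i+\gamma$. Averaging over $i$ and over the randomness gives $b(Q+1)/R\ge1/2$. $\square$

**Lemma 2.** *Let $v\in\mathbb R^{\mathcal X}$ satisfy $\beta(\|p-v\|+1/8)\le L$ for all $p\in\mathcal P$. Suppose that $v$ has $R$ nearest points in $\mathcal D_k$ whose pairwise squared distances are at least $\rho\in(0,1]$. Then achieving error less than $\Delta\rho/32$ requires at least $R/2-1$ calls.*

*Proof.* Call these points $p_1,\dots,p_R$, and let $r=\sqrt\rho/2$. Define
$$\psi(s)=\begin{cases}r^2/4-s^2/2,&0\le s\le r/2,\\ (r-s)^2/2,&r/2\le s\le r,\\ 0,&s\ge r.\end{cases}$$
This function is $C^1$. It satisfies $|\psi'|\le r/2$, $|\psi'(s)/s|\le1$, and $|\psi''|\le1$ away from the breakpoints. Hence the gradient of $p\mapsto\psi(\|p-p_i\|)$ is $1$-Lipschitz and has norm at most $1/4$. Put
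$$F_0[p]=\tfrac{\alpha+\beta}4\|p-v\|^2,\qquad F_i[p]=F_0[p]-\tfrac\Delta2\psi(\|p-p_i\|).$$
Their curvature lies between $\frac{\alpha+\beta}2-\frac\Delta2=\alpha$ and $\frac{\alpha+\beta}2+\frac\Delta2=\beta$. Their gradients have norm at most $\beta(\|p-v\|+1/8)\le L$. The open balls of radius $r$ around the $p_i$ are disjoint, and $F_i[p_i]=\min_{\mathcal D_k}F_0-\Delta\rho/32$. Apply Lemma 1 with $b=1$. $\square$

**Part (a).** Take $v=0$. Its nearest points in $\mathcal D_k$ are the $\binom nk$ uniform distributions on the sets $\mathcal X_S$ with $|S|=k$. For $S\ne S'$, their squared distance is
$$\frac{2(K-m^{|S\cap S'|})}{K^2}\ge\frac{2K'}{K^2}\ge\frac1K .$$
Apply Lemma 2 with $\rho=1/K$.

**Part (b).** Let $A=[k-1]$, and let $a$ be the atom that equals $1$ on $A$ and $0$ elsewhere. Put
$$\lambda=\frac1{K'+1+\sqrt K},\qquad s=(1+\sqrt K)\lambda,\qquad v=s\mathbf 1_a-\lambda\mathbf 1_{\mathcal X_A},\qquad F_0[p]=\tfrac\beta2\|p-v\|^2 .$$
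Then $s+\lambda K'=1$ and $s\le4/\sqrt K$.

For $i=k,\dots,n$, the sets $Y_i=\mathcal X_{A\cup\{i\}}\setminus\mathcal X_A$ are disjoint and have size $K'$. The distribution $p_i=s\mathbf 1_a+\lambda\mathbf 1_{Y_i}$ lies in $\mathcal D_k$, and $\|p_i-v\|^2=\lambda^2K$.

We claim that each $p_i$ minimizes $F_0$ over $\mathcal D_k$. Let $p\in\mathcal P_S$ with $|S|=k$.

- If $A\not\subseteq S$, then $p(a)=0$, so $\|p-v\|^2\ge(s-\lambda)^2=\lambda^2K$.
- If $A\subseteq S$, the entries of $p-v$ on $\mathcal X_S$ sum to $1-s+\lambda m^{k-1}=\lambda K$. Cauchy–Schwarz gives $\|p-v\|^2\ge\lambda^2K$.

Now define
$$F_i[p]=F_0[p]-\frac\Delta{2K'}\big(p(Y_i)-\theta\big)_+^2,\qquad E_i=\{p\in\mathcal P:p(Y_i)>\theta\}.$$
The subtracted term is convex and $\Delta$-smooth, because $\|\mathbf 1_{Y_i}\|^2=K'$. So Assumption 1 holds. On $\mathcal P$,
$$\|\nabla F_i[p]\|\le\beta\big(\|p-s\mathbf 1_a\|+\lambda\sqrt{K'}\big)+\Delta\le\beta\big(\sqrt2+\tfrac12+1\big)\le L,$$
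and the same bound holds for $F_0$.

A distribution lies in at most $1/\theta$ of the sets $E_i$. Also $F_i[p_i]=\min_{\mathcal D_k}F_0-c_0(1-s-\theta)^2$. Lemma 1 with $R=n-k+1$ and $b=1/\theta$ completes the proof. $\square$

## C Proof of Theorem 2

Choose a set $A$ of $k-j$ coordinates, and $jM$ further coordinates $i(a,b)$ indexed by $a\in[j]$ and $b\in[M]$. Let $x_{a,b}$ be the atom that equals $1$ on $A\cup\{i(a,b)\}$ and $0$ elsewhere. With $\mu=1/\sqrt{jJ}\le1/j$, put
$$v=(1-j\mu)\mathbf 1_0+\mu\sum_{a,b}\mathbf 1_{x_{a,b}},$$
where $\mathbf 1_0$ is the point mass at the zero atom.

If $|S|=k$, then $\mathcal X_S$ contains at most $j$ of the atoms $x_{a,b}$. Hence $\|p-v\|^2\ge(jM-j)\mu^2$ on $\mathcal D_k$. Equality holds at each of the distributions
$$p_\omega=(1-j\mu)\mathbf 1_0+\mu\sum_{a}\mathbf 1_{x_{a,\omega_a}}\in\mathcal D_k,\qquad\omega\in[M]^j .$$

We now use the Gilbert–Varshamov argument. At most $2^jM^{j/2}$ words lie at Hamming distance less than $j/2$ from a given word. So a maximal family of words with pairwise distances at least $j/2$ has at least $(M/4)^{j/2}$ members. Two distinct members satisfy $\|p_\omega-p_{\omega'}\|^2\ge j\mu^2=1/J$.

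Finally, for $p\in\mathcal P$,
$$\|p-v\|+\tfrac18\le\sqrt2+\sqrt{M/J}+\tfrac18\le L/\beta .$$
Lemma 2 with $\rho=1/J$ proves the theorem. $\square$

## D Proof of Theorem 3

Put $\eta=\tau^2/(64\beta)$. Replacing $\nabla F[z_A]$ by $g_A$ does not change its inner product with a difference of distributions. Also $\langle g_A,u_A\rangle=0$.

**Lemma 3.** *Every node satisfies $\Phi_A[z_A]\le\min_{\mathcal Q_A}\Phi_A+\eta$. If $|A|<k$, then $|H_A|\le B$, and with $t=t_A[z_A]$,*
$$\langle g_A,p-z_A\rangle+\alpha\sigma_At\,(t_A[p]-t)\ge-\tau\qquad\text{for all }p\in\mathcal Q_A.\tag{2}$$

*Proof.* For $|A|<k$ and $p,q\in\mathcal P$, Cauchy–Schwarz on $\mathcal X_A$ gives $(t_A[p]-t_A[q])^2\le m^{|A|}\|p-q\|^2$. Moreover $\sigma_Am^{|A|}\le1$. Thus, at every node, $\Phi_A$ is $\alpha$-strongly convex and $2\beta$-smooth on $\mathcal Q_A$.

One projected gradient step $z\mapsto z^+$ minimizes $\langle\nabla\Phi_A[z],\cdot-z\rangle+\beta\|\cdot-z\|^2$ over $\mathcal Q_A$. Therefore
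$$\Phi_A[z^+]-\Phi_A[p]\le(\beta-\tfrac\alpha2)\|z-p\|^2-\beta\|z^+-p\|^2\qquad(p\in\mathcal Q_A).$$
Taking $p=z$ shows that the values do not increase. Now let $p$ be a minimizer. Summing over $T$ steps bounds the final gap by $2\beta/T$. The same inequality contracts $\|z-p\|^2$ by the factor $1-\alpha/(2\beta)$ at each step, which bounds the gap by $2\beta(1-\alpha/(2\beta))^T$. By the choice of $T$, one of these bounds is at most $\eta$.

Let $D$ be the left side of (2). It is the derivative of $\Phi_A$ at $z_A$ in the direction $p-z_A$. Smoothness gives $-\eta\le sD+2\beta s^2$ for $s\in[0,1]$. Taking $s=\tau/(4\beta)$ yields $D\ge-\tau$.

For the last claim, let $\bar\nabla F$ be the gradient with its mean over $\mathcal X$ subtracted. This is the gradient within the affine hull of $\mathcal P$. It is $\beta$-Lipschitz on $\mathcal P$: in the relative interior, mollifications of $F$ have Hessians between $0$ and $\beta I$, and the bound extends to the boundary by continuity. Assumption 2 at any one point now gives $\|\bar\nabla F\|\le L+\sqrt2\beta$ on $\mathcal P$. On $\mathcal X\setminus\mathcal X_A$, the function $g_A$ is $\nabla F[z_A]$ minus its mean over that set, and subtracting the mean minimizes the sum of squares. Hence
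$$|H_A|\tau^2\le\sum_{x\notin\mathcal X_A}g_A(x)^2\le(L+\sqrt2\beta)^2.\qquad\square$$

Call a $k$-set $S\supsetneq A$ *saturated at $A$* if $|H_A\cap\mathcal X_S|>K_A/2$.

**Lemma 4.** *If $S$ is saturated at $A$, then $S=A\cup\operatorname{supp}(x)\cup\operatorname{supp}(y)$ for some $x,y\in H_A$. In particular, at most $B^2$ sets are saturated at $A$.*

*Proof.* Let $H=H_A\cap\mathcal X_S$. If some $x\in H$ is nonzero on all of $S\setminus A$, take $y=x$.

Otherwise, let $\pi$ add $1$ modulo $m$ to every coordinate in $S\setminus A$. We have $\pi(x)\in\mathcal X_A$ only if $x$ equals $m-1$ on all of $S\setminus A$. So $\pi$ maps $H$ injectively into $\mathcal X_S\setminus\mathcal X_A$. That set contains $H$ and has size $K_A<2|H|$. Hence some $x\in H$ has $y=\pi(x)\in H$. At each coordinate of $S\setminus A$, at least one of $x$ and $y$ is nonzero. $\square$

We also record a consequence of the definitions. If $p_{A,S}$ is defined and $t=t_A[z_A]$, then
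$$\langle g_A,p_{A,S}-z_A\rangle\le\tau,\qquad \|p_{A,S}-z_A\|^2=t^2\Big(\frac1{K_A-|H_A\cap\mathcal X_S|}-\frac1{N_A}\Big).\tag{3}$$

Assume from now on that $S^\star$ is not a node.

### Case 1: $d=k$

Start at the root. While $\mathcal X_{S^\star}$ contains some $x\in H_A$, move from $A$ to $A\cup\operatorname{supp}(x)$. Each move strictly enlarges $A$ within $S^\star$. The depth is therefore at most $|A|<k$, so the required child exists. We end at a node $A\subsetneq S^\star$ with $H_A\cap\mathcal X_{S^\star}=\emptyset$.

We also have $H_A\cap\mathcal X_{S_A}=\emptyset$. If $n-k\ge|H_A|$, this holds by construction. Otherwise $\binom nk\le(n-k+1)^k\le B^k$, so every $k$-set containing $A$ is inspected, including $S^\star$.

Write $z=z_A$, $t=t_A[z]$ and $\sigma=\sigma_A$. For $S\in\{S_A,S^\star\}$, (3) gives
$$\|p_{A,S}-z\|^2=\sigma t^2\le1/K',\qquad \ell_A[p_{A,S}]\le F[z]+\tau+\tfrac\alpha2\sigma t^2.\tag{4}$$

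Take any $p\in\mathcal P_{S^\star}$ and let $s=t_A[p]$. Let $p'\in\mathcal Q_A$ agree with $p$ on $\mathcal X_A$ and equal $su_A$ elsewhere. No atom of $\mathcal X_{S^\star}$ is heavy, so $\langle g_A,p-p'\rangle\ge-\tau$. Applying (2) to $p'$ gives
$$\langle g_A,p-z\rangle\ge-2\tau-\alpha\sigma t(s-t).$$
Outside $\mathcal X_A$, the distribution $p$ puts mass $s$ on at most $K_A$ atoms. Hence
$$\|p-z\|^2\ge\sum_{x\notin\mathcal X_A}\Big(p(x)-\frac t{N_A}\Big)^2\ge\frac{s^2}{K_A}+\frac{t^2-2st}{N_A}\ge\sigma s^2 .$$
Combining the last two displays,
$$\ell_A[p]\ge F[z]-2\tau+\tfrac\alpha2\sigma\big((s-t)^2+t^2\big)\ge F[z]-2\tau+\tfrac\alpha2\sigma t^2 .$$
Together with (4), this proves (1).

### Case 2: $d<k$

Here $d=\lfloor32\beta/\tau\rfloor+2$ and $k>32\beta/\tau\ge64$. Thus $K'\ge2^{k-1}\ge k^2$, and
$$\frac\beta{K'}\le\frac{\tau^2}{1024\beta}\le\frac\tau{2048}.\tag{5}$$
In particular, (2) implies
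$$\langle g_A,z_A-p\rangle\le2\tau\qquad\text{for all }p\in\mathcal Q_A.\tag{6}$$
If $S$ is not saturated at $A$, then $p_{A,S}$ is defined, and (3) and (5) give
$$\|p_{A,S}-z_A\|^2\le\frac2{K'}\le\frac\tau\beta,\qquad \ell_A[p_{A,S}]\le U_A[p_{A,S}]\le F[z_A]+\tfrac32\tau.\tag{7}$$

Call a node $A\subsetneq S^\star$ *ordinary* if $S^\star$ is not saturated at $A$. For such a node, define
$$h_A=F[z_A]-F^\star+3\tau,\qquad G_A=\max_{x\in\mathcal X_{S^\star}}\langle g_A,z_A-\mathbf 1_x\rangle .$$
Since $F^\star\le U_A[p_{A,S^\star}]$, (7) gives $h_A\ge\tau$. Convexity gives $G_A\ge h_A-3\tau$.

**One step of progress.** Suppose that $A$ is ordinary and $G_A>3\tau$, and let $x$ attain $G_A$. By (6), $x\notin\mathcal X_A$. By (6) with $p=u_A$, we have $\langle g_A,z_A\rangle\le2\tau$, so $g_A(x)<-\tau$. Thus $x\in H_A$.

If the depth of $A$ is less than $d$, then $A'=A\cup\operatorname{supp}(x)$ is a child. It is a proper subset of $S^\star$, because $S^\star$ is not a node. Both $z_A$ and $\mathbf 1_x$ lie in $\mathcal Q_{A'}$, and $0\le\Phi_{A'}-F\le\alpha/(2K')$. By Lemma 3 and (5), for all $s\in[0,1]$,
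$$F[z_{A'}]\le F[z_A+s(\mathbf 1_x-z_A)]+\frac\alpha{2K'}+\eta\le F[z_A]-sG_A+\beta s^2+\frac{\tau^2}{32\beta}.\tag{8}$$

**The length of the path.** Start at the root, and make this move as long as the current node is ordinary and has $G_A>3\tau$. Suppose that the nodes at depths $0,\dots,r$ are ordinary, where $r\ge1$. Write $h_i$ and $G_i$ for their values.

Taking $s=1$ in (8) gives $h_1\le3\tau+\beta+\tau^2/(32\beta)\le3\beta$. For $1\le i<r$ we have $G_i\ge\max\{3\tau,h_i-3\tau\}\ge h_i/2$. Inductively $h_i\le3\beta$, so we may take $s=h_i/(4\beta)$. Using $h_i\ge\tau$,
$$h_{i+1}\le h_i-\frac{h_i^2}{16\beta}+\frac{\tau^2}{32\beta}\le h_i-\frac{h_i^2}{32\beta}.$$
It follows that $1/h_{i+1}\ge1/h_i+1/(32\beta)$, and so $1/\tau\ge1/h_r\ge r/(32\beta)$.

Thus every ordinary node on the path has depth at most $d-2$, and the depth limit never blocks a move. A first non-ordinary node would have depth at most $d-1$. By Lemma 4 it would have $S^\star$ as a child, which we have excluded. The path therefore ends at an ordinary node $A$ with $G_A\le3\tau$.

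**The final node.** At this node,
$$\min_{\mathcal P_{S^\star}}\ell_A\ge F[z_A]-G_A\ge F[z_A]-3\tau .$$
The set $S^\star$ is not saturated at $A$, and neither is $S_A$. Indeed, if $n-k\ge|H_A|$, then $\mathcal X_{S_A}$ has no heavy atom. Otherwise the inspected sets either include $S^\star$ or number more than $B^2$. By Lemma 4 one of them is unsaturated, and hence so is the one with the fewest heavy atoms. Applying (7) to $S_A$ and $S^\star$ proves (1). $\square$

## E Proof of Theorem 4

**Part (a).** Each node has at most $B$ children of size less than $k$, and at most $B^2$ children in total. Nodes of size $k$ are leaves. Since $B\ge8$, the number of nodes is at most
$$1+\sum_{i=0}^{d-1}B^{i+2}\le2B^{d+1}.$$
Each node uses $T$ calls in Step 1, one call at $z_A$, and at most two calls to evaluate other recorded points.

If $S^\star$ is a node, its recorded point has error at most $\eta\le\tau$ by Lemma 3. Otherwise, take the node $A$ from Theorem 3. Since $\min_{\mathcal P_{S^\star}}\ell_A\le F^\star$,
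$$F[p_{A,S_A}]\le U_A[p_{A,S_A}]\le F^\star+\tfrac92\tau+\frac\Delta2\max\Big\{\frac1{K'},\frac\tau\beta\Big\}\le F^\star+c_0+5\tau .$$

**Part (b).** Note that $\Delta/J\le\epsilon$. If $\beta\ge2\alpha$, take $\tau=\beta/(10J)$. Then $5\tau\le\Delta/J$, so part (a) gives the error bound. Also $\beta/\tau=10J$ and $d=O(\min\{k,J\})$.

Now suppose $\beta<2\alpha$, and take
$$\tau=\frac\alpha{64J}\min\Big\{1,\frac{K'}J\Big\}.$$
We claim that there are a node $A$ and a point $y\in\mathcal P_{S^\star}$ with
$$\ell_A[y]\le F^\star,\qquad\|y-z_A\|\le\frac1{\sqrt{K'}}+4\sqrt{\frac\tau\alpha}.\tag{9}$$

If $S^\star$ is a node, take $A=S^\star$ and $y=p^\star$. Lemma 3 and strong convexity give $\|y-z_A\|^2\le2\eta/\alpha\le\tau/\alpha$.

Otherwise, take $A$ from Theorem 3 and let $y$ minimize $\ell_A$ over the convex set $\mathcal P_{S^\star}$. Strong convexity of $\ell_A$ and (1) give $\frac\alpha2\|p_{A,S^\star}-y\|^2\le\frac92\tau$. Hence $\|p_{A,S^\star}-y\|\le3\sqrt{\tau/\alpha}$. The second inequality in (1) and the triangle inequality now give (9).

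The point recorded in Step 4 at $A$ minimizes $U_A$ over $\mathcal D_k$. Its objective value is therefore at most $U_A[y]$. By (9) and the choice of $\tau$,
$$U_A[y]\le F^\star+c_0+\Delta\Big(4\sqrt{\frac\tau{\alpha K'}}+\frac{8\tau}\alpha\Big)\le F^\star+c_0+\Delta\Big(\frac1{2J}+\frac1{8J}\Big)\le F^\star+c_0+\epsilon .$$
Here $\beta/\tau\le128J^2$. If $J\le K'$, then $\beta/\tau\le128J$, so $d=O(\min\{k,J\})$. If $J>K'\ge k$, then $d\le k=\min\{k,J\}$.

For both choices of $\tau$, the numbers $B$ and $T+3$ are bounded by a fixed power of $(2+L/\beta)J$. The count in part (a) gives the stated bound. $\square$

## F Proof of Corollary 1

Finiteness follows from Theorem 4. Infiniteness follows from Theorem 1, by fixing a small enough $\theta$ and letting $n\to\infty$.

Let $2c_0\le\epsilon\le\Delta/C_0$, and put $\xi=L\Delta/(\beta\epsilon)\ge3C_0$. Theorem 4(b) with accuracy $\epsilon/2$ gives
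$$Q^\star(\epsilon)\le(4\xi)^{2C\min\{k,\Delta/\epsilon\}}.$$

For the lower bound, apply Theorem 2 with $J=\Delta/(64\epsilon)$, so that $\epsilon<\Delta/(32J)$. For $C_0$ large enough we have $J\ge1$ and $j\ge\min\{k,\Delta/\epsilon\}/128$. Since $L/\beta-2\ge\max\{1,L/(3\beta)\}$, we also have $M/4\ge\xi/1536\ge\sqrt\xi$. Hence
$$Q^\star(\epsilon)\ge\tfrac12\xi^{j/4}-1\ge\xi^{j/8}.$$
Taking logarithms completes the proof. $\square$
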